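# Adaptive Barrier Geometries for Correlated Equilibria of Extensive-Form Games in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** No-regret learning is the main tool for computing correlated equilibria of sequential games with imperfect information. Existing methods trade accuracy against game size. Those that reach accuracy $\epsilon$ in about $1/\epsilon$ iterations need time superlinear in the game tree, while those that sample the tree need $1/\epsilon^2$ samples per decision. This paper removes the trade-off for general-sum games with any number of players. The proposed algorithm accumulates regret slacks in a dual space and maps them to strategies through a logarithmic barrier whose parameters are updated from the samples. These updates raise a potential by more than the sampling variance lowers it. For a perfect-recall game with $N$ nodes, $d\le N$ sequences, depth $H$, and at most $b$ actions per decision, an $\epsilon$-extensive-form correlated equilibrium is found with high probability in expected time $(bH)^{\mathcal O(1)}\,\tilde{\mathcal O}(N+\sqrt{Nd}/\epsilon)$. For coarse correlated equilibria, the dependence on $b$ is only polylogarithmic.

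## 1 Introduction

Learning by self-play underlies most scalable solvers for imperfect-information games [1]. With more than two players, or with general-sum payoffs, it leads to correlated solution concepts. The weakest standard one is the *coarse correlated equilibrium* (CCE). A stronger one is the *extensive-form correlated equilibrium* (EFCE) [2], in which a mediator recommends moves one at a time and no player gains by disobeying. An exact EFCE can be computed in polynomial time with the ellipsoid method [3]. Game trees are so large, however, that the degree of the polynomial decides what can be solved.

Iterative solvers fall into two families. *Full-traversal* methods visit the whole tree in every iteration. Their best versions converge at rate $\tilde{\mathcal O}(1/T)$, but the constant grows polynomially with the game [4], [5]. *Sampling* methods use individual plays. The number of plays is linear in the size of the strategy spaces, but scales as $\epsilon^{-2}$ [6], [7]. For zero-sum matrix games, variance reduction combines the two advantages [8]. Its analysis relies on a monotone game operator, which general-sum games lack.

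This leaves a basic question: can a CCE or an EFCE of a general-sum extensive-form game be computed in time nearly linear in both the game size and $1/\epsilon$? We show that it can whenever the depth is polylogarithmic, and for EFCE the number of actions is as well. To our knowledge, no such bound was available for either concept. There are three contributions.

- **C1.** EFCE is reduced to a system of local inequalities with a *relative* margin. The system splits into terms that each depend on few variables.
- **C2.** A variance-reduced algorithm with an adaptive barrier mirror map solves any such system. It needs no monotonicity.
- **C3.** The resulting running time is $(bH)^{\mathcal O(1)}\tilde{\mathcal O}(N+\sqrt{Nd}/\epsilon)$ for EFCE and $H^{\mathcal O(1)}\tilde{\mathcal O}(N+\sqrt{Nd}/\epsilon)$ for CCE.

**Notation.** Logarithms are natural unless a base is shown. The failure probability is $\delta\in(0,1)$, and $\tilde{\mathcal O}$ hides powers of $\log(N/(\epsilon\delta))$. Time counts exact real operations, including elementary functions and uniform random draws.

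## 2 Preliminaries

This section defines the equilibria, reviews the known running times, and explains the obstacles to improving them.

### 2.1 Problem setup

A game is a rooted tree with $N$ nodes. Each internal node belongs to a player or to chance, whose probabilities are known and positive. Player $i$ receives $u_i(z)\in[0,1]$ at leaf $z$. Her nodes are partitioned into information sets $I$, with action sets satisfying $2\le|A_I|\le b$. Every path from the root contains at most $H$ player nodes.

A *sequence* is a pair $s=(I,a)$ with $a\in A_I$, and $d$ is the number of sequences of all players. We assume perfect recall: all nodes of an information set have the same list of earlier sequences of their owner.

A behavior profile $\sigma$ assigns a distribution over $A_I$ to every $I$. Let $x(s)$ be the product of the owner's action probabilities along her history, up to and including $s$. Let $c(z)$ and $x_{-i}(z)$ be the products of the probabilities of chance and of the players other than $i$ on the path to $z$. The expected payoff is $u_i(\sigma)$.

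A mediator draws $\sigma$ from a distribution $\mu$, and then draws an action independently at each information set. A player is told her action when she reaches that set, until the first time she disobeys. A deviating player therefore faces *decision points* $D=(s,J)$, where $J$ is her current information set and $s=(I,a)$ is her last recommendation. There are two kinds:

- $I=J$: she has obeyed so far, and is now told $a$.
- $I$ precedes $J$, and $J$ follows an action other than $a$ at $I$: she disobeyed at $I$.

A decision point determines all her earlier decision points and choices. A *deviation* $\rho$ assigns a distribution $\rho(\cdot|D)$ over $A_J$ to each $D$. Write $\pi_\rho(D)$ for the product of the probabilities of her choices before $D$, and $U_i(\rho;\sigma)$ for her expected payoff when the others obey.

For $\epsilon\in(0,1]$, the distribution $\mu$ is an **$\epsilon$-EFCE** if

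$$
\mathbb E_{\sigma\sim\mu}\big[U_i(\rho;\sigma)-u_i(\sigma)\big]\le\epsilon\qquad\text{for all } i \text{ and } \rho. \tag{1}
$$

It is an **$\epsilon$-CCE** if (1) holds for the deviations that ignore $s$. As in [7], (1) bounds the total gain from disobeying at any number of possible places. It therefore implies the single-trigger condition of [4], [9].

### 2.2 Past works on equilibrium computation

No-regret dynamics for EFCE with rate $\mathcal O(T^{-1/2})$ appear in [9], and [4] improves the rate to $\mathcal O(\log T/T)$. For CCE, [5] obtains the rate $\mathcal O(n\log|\mathcal V|\log T/T)$ with $n$ players. Here $|\mathcal V|$ counts reduced pure strategies, and $\log|\mathcal V|$ can be of order $d$. Related fast dynamics are given in [10], [11]. Baselines reduce the variance of sampled methods in practice [12], but we know of no $1/\epsilon$ guarantee for them in general-sum games.

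The table omits logarithms and factors polynomial in $n$, $b$ and $H$.

| Method | Solution concept | Cost |
|---|---|---|
| Clairvoyant mirror descent [5] | CCE | $Nd/\epsilon$ time |
| Optimistic $\Phi$-regret dynamics [4] | EFCE | $\mathrm{poly}(N)/\epsilon$ tree traversals |
| Balanced sampling [6], [7] | CCE, EFCE | $d/\epsilon^2$ sampled plays |
| Variance reduction [8] | Nash, zero-sum matrix games only | $N+\sqrt{Nd}/\epsilon$ time |
| **This paper** | **CCE, EFCE** | $N+\sqrt{Nd}/\epsilon$ time |

The quantity $\sqrt{Nd}/\epsilon$ is the geometric mean of $N$ and $d/\epsilon^2$. The new bound thus improves on sampling as soon as sampling costs more than reading the game.

### 2.3 Key challenge in general-sum games

Variance reduction evaluates one term of a sum afresh and uses stored values for the others. Its variance is small when the stored points are close to the current one. Three difficulties arise here.

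First, general-sum dynamics need not converge, so something else must pay for the distance between stored and current points. Second, the natural step sizes of different information sets can differ by large factors that change during the run. Third, the estimation error must be small against all deviations simultaneously, including those that lead to rarely sampled parts of the tree.

## 3 Computing equilibria with an adaptive barrier

We first reduce (1) to local inequalities, and then solve these with a sampled, lazy, adaptive barrier (SLAB) method. Proofs are in the Appendices.

### 3.1 Regret slacks and the barrier mirror map

Let $\mathcal C$ be the set of pairs $(D,a)$ of a decision point and an action, over all players. The coordinates sharing one $D$ form a *block*. Each information set carries at most $bH$ decision points, so $|\mathcal C|\le bHd$. A dual vector $f\in\mathbb R_{>0}^{\mathcal C}$ is mapped to deviations by

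$$
\rho(a|D)=\frac{1/f_{D,a}}{\sum_{a'}1/f_{D,a'}}. \tag{2}
$$

As in $\Phi$-regret minimization [13], [9], the profile played is a fixed point of these deviations. The next result adapts the stability analysis of [4] to the deviations in (1).

**Proposition 1 (Stable fixed point).** *For positive deviations $\rho$, there is a positive profile $\sigma$ such that*

$$
x(J,a)=\sum_{D=(s,J)}x(s)\,\pi_\rho(D)\,\rho(a|D)\qquad\text{for all }(J,a). \tag{3}
$$

*It satisfies $U_i(\rho;\sigma)=u_i(\sigma)$ for all $i$. If $J$ is the $k$-th information set in its owner's history, then $x(J,\cdot)$ depends only on $\rho$ at these $k$ sets and is computable in time $(bH)^{\mathcal O(1)}$. Changing the logarithms of these entries of $\rho$ by at most $\Delta$ changes $\log x(J,a)$ by at most $2bk^2\Delta$.*

Each $f$ now determines $\rho$ and $\sigma$. For a decision point $D$ of player $i$, consider the deviation that makes the choices leading to $D$, plays $a$ there, and follows $\rho$ afterwards. Let $w_D$ be its probability of reaching $D$, which does not depend on $a$. Let $Q_D(a)$ be the expectation of $u_i(z)$ times the indicator of reaching $D$. Put $V_D=\sum_a\rho(a|D)Q_D(a)$, and define the *slack*

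$$
v_{D,a}(f)=2\gamma w_D+V_D-Q_D(a). \tag{4}
$$

This is the negative of the counterfactual regret [1], plus a margin proportional to the counterfactual reach.

**Proposition 2 (Local slacks suffice).** *Let $\gamma=\epsilon/(4H)$ and $\zeta=\epsilon/(2bHd)$. If a distribution $\mu$ over dual vectors satisfies $\mathbb E_\mu v_j(f)\ge-\zeta$ for all $j\in\mathcal C$, then the induced distribution over profiles is an $\epsilon$-EFCE.*

### 3.2 Splitting the slacks into sparse terms

The algorithm uses only three properties of the slacks. They are stated for any set $\mathcal C$ partitioned into blocks.

**Assumption 1 (Sparse terms).** There is a set $\mathcal E$ of terms. Term $e$ has a target $j(e)\in\mathcal C$, a coefficient $\alpha_e\in[-1,1]$, and a positive function $p_e$, such that

$$
v_j(f)=\sum_{e:j(e)=j}\alpha_ep_e(f),\qquad 0<\sum_{e:j(e)=j}p_e(f)\le2 .
$$

The function $p_e$ is computable in time $C$ and depends only on the coordinates in a *scope* $T_e$. The scope is a union of blocks, contains $j(e)$, and has size at most $m$.

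**Assumption 2 (Multiplicative stability).** For some $\ell\ge1$ and all $e,f,f'$,

$$
|\log p_e(f)-\log p_e(f')|\le\ell\max_{j\in T_e}|\log f_j-\log f'_j| .
$$

**Assumption 3 (Relative margin).** For some $\gamma\in(0,1]$, every block $B$, and every $f$,

$$
\sum_{e:j(e)\in B}\frac{\alpha_ep_e(f)}{f_{j(e)}}\ \ge\ \gamma\sum_{e:j(e)\in B}\frac{p_e(f)}{f_{j(e)}} .
$$

**Proposition 3 (Games satisfy the assumptions).** *With $\gamma$ as in Proposition 2, the slacks (4) satisfy Assumptions 1–3 with $|\mathcal E|\le2b^2H^2N$, $m=b^2H^2$, $\ell=6bH^2$, and $C=(bH)^{\mathcal O(1)}$. The terms can be listed in time $(bH)^{\mathcal O(1)}N$.*

**Remark 1 (Role of the margin).** Along the flow $\dot f=v(f)$, Assumption 3 makes $\sum_{j\in B}\log f_j$ grow at least $\gamma$ times as fast as the block moves in logarithmic coordinates. Hence a block can travel only a distance of order $|B|/\gamma$, up to logarithms, before one of its slacks becomes large. This holds whether the block is reached often or rarely, which addresses the second difficulty of Section 2.3.

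### 3.3 Algorithm design with guaranteed running time

Besides $f$, the algorithm keeps a reference copy $g\in\mathbb R_{>0}^{\mathcal C}$. Each term $e$ also keeps a private copy $g^e\in\mathbb R_{>0}^{T_e}$. Let $\deg_j=|\{e:j\in T_e\}|$, which is constant on blocks. For a tolerance $\zeta\in(0,1]$, set

$$
\eta=\sqrt{|\mathcal E|/|\mathcal C|},\qquad M=4+\frac8\zeta,\qquad \kappa=\log\cosh\frac1{8\ell},\qquad L=\log\frac{|\mathcal C|(2+\log_2M)}{\delta},
$$

$$
\theta=\frac{4L}{\kappa},\qquad K=64\,\theta\ell^2\eta^2,\qquad\beta_j=K+\deg_j .
$$

Note that $\eta\ge1$, $\theta\ge5$, $\kappa\le1$, and $\kappa=\Theta(\ell^{-2})$.

---

**Algorithm 1: SLAB**

1. Set all entries of $f$, $g$ and every $g^e$ to $1$.
2. While $\max_jg_j\le M$, perform steps 3–7.
3. *Weights.* Let $\bar p_e=p_e(g^e)$, and
$$
\bar v_j=\sum_{e:j(e)=j}\alpha_e\bar p_e,\qquad r_e=\beta_{j(e)}\frac{p_e(g)+\bar p_e}{g_{j(e)}},\qquad h=\frac{\eta}{\sum_er_e}.
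$$
4. *Drift.* Set $f\leftarrow f+h\bar v$, and record the pair $(f,h)$.
5. *Sample.* Draw $e$ with probability proportional to $r_e$. Let $X=\eta\,\alpha_e\,(p_e(f)-\bar p_e)/r_e$.
6. *Exchange.* For all $k\in T_e$, update simultaneously
$$
g^e_k\leftarrow\frac{g^e_k+f_k}{2},\qquad f_k\leftarrow f_k+\frac{g^e_k-f_k}{2\beta_k}+\mathbf 1\{k=j(e)\}\Big(X-\frac{\theta X^2}{f_k}\Big).
$$
7. *Reset.* For every $j$ with $|\log(f_j/g_j)|\ge1/(4\ell)$, set both $f_j$ and $g_j$ to $\big(\tfrac{f_j+g_j}{2}\big)^{1/2}(f_jg_j)^{1/4}$.
8. Return the distribution $\mu$ that gives each recorded $f$ a probability proportional to its $h$.

---

Steps 3, 4 and 7 are carried out lazily, as described in Appendix D. The analysis tracks a mass per coordinate and one potential:

$$
F_j=f_j+g_j+\frac1{\beta_j}\sum_{e:j\in T_e}g^e_j,\qquad
\Phi=\sum_j\Big(\beta_j\log f_j+\beta_j\log g_j+\sum_{e:j\in T_e}\log g^e_j\Big). \tag{5}
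$$

**Remark 2 (Adaptive mirror map).** The mass $F$ estimates the accumulated slack. The copies are parameters of the map from $F$ to $f$, and hence to the deviations (2). Moving a private copy toward $f$ preserves $F$ and raises $\Phi$ by concavity. The gain is large precisely when the copy is stale, so it pays for the sampling variance. This addresses the first difficulty of Section 2.3.

**Remark 3 (Relation to existing techniques).** Storing one value per term comes from SAGA [14]. Coupling the iterate to a stored point is used for monotone problems in [8], [15]. Logarithmic barriers give fast rates in general-sum games in [4], [10]. Biasing an estimator to obtain high-probability bounds goes back to [16], and [17] pays for record importance weights in a way related to step 7. Refreshing a coordinate only after a multiplicative change is a device of [18].

The next proposition bounds the number of iterations and resets.

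**Proposition 4 (Growth of the potential).** *Suppose Assumptions 1–3 hold. Given the past, steps 4–6 increase $\Phi$ in expectation by at least*

$$
\chi=\min\Big\{\frac{\eta\gamma}{16},\ \frac1{8\ell^2}\Big\}.
$$

*A reset of coordinate $j$ increases $\Phi$ by at least $\kappa\beta_j$. It decreases $F_j$ by at least $\kappa$ times the new value of $g_j$.*

The quadratic term in step 6 and the mass lost in resets make $F$ a pessimistic estimate. This holds for every coordinate, and so for all deviations at once, which addresses the third difficulty.

**Proposition 5 (Pessimism of the mass).** *Suppose Assumptions 1–3 hold, and let $(f^t,h_t)$ be the recorded pairs. With probability at least $1-\delta$, the masses at termination satisfy*

$$
F_j\le4+\sum_th_t\,v_j(f^t)\qquad\text{for all }j\in\mathcal C .
$$

Together, these two propositions give the general guarantee.

**Theorem 6 (Convergence of SLAB).** *Under Assumptions 1–3, Algorithm 1 terminates almost surely. With probability at least $1-\delta$, its output satisfies $\mathbb E_\mu v_j(f)\ge-\zeta$ for all $j$. Its expected running time is*

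$$
\mathrm{poly}\Big(m,\ell,C,\log\frac{2|\mathcal E|}{\zeta\delta}\Big)\cdot\Big(|\mathcal E|+\frac{\sqrt{|\mathcal E||\mathcal C|}}{\gamma}\Big).
$$

Specializing to games yields the main result.

**Corollary 7 (Equilibria in nearly linear time).** *For every general-sum perfect-recall game as in Section 2.1, the following can be computed with probability at least $1-\delta$:*

*i) an $\epsilon$-EFCE, in expected time $(bH)^{\mathcal O(1)}\,\tilde{\mathcal O}(N+\sqrt{Nd}/\epsilon)$;*

*ii) an $\epsilon$-CCE, in expected time $H^{\mathcal O(1)}\,\tilde{\mathcal O}(N+\sqrt{Nd}/\epsilon)$.*

*The output is a data structure from which the mediator can draw a profile and generate each recommendation in expected time $(bH)^{\mathcal O(1)}\tilde{\mathcal O}(1)$ in case i), and $H^{\mathcal O(1)}\tilde{\mathcal O}(1)$ in case ii).*

**Remark 4 (Scope).** The number of players enters only through $H$, and chance nodes may have any number of children. For a general-sum $b\times b$ matrix game, part ii) gives $\tilde{\mathcal O}(b^2+b^{3/2}/\epsilon)$, which matches the zero-sum bound of [8].

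## 4 Concluding remarks

Correlated equilibria of general-sum extensive-form games can be computed in time nearly linear in both the size of the tree and $1/\epsilon$, up to factors polynomial in the depth and, for EFCE, in the number of actions. The algorithm is centralized. The exponents of $b$ and $H$ are large and have not been optimized, and bit complexity is not analyzed. No matching lower bound is claimed. It remains open whether the dependence on the depth can be removed.

## References

[1] M. Zinkevich, M. Johanson, M. Bowling, and C. Piccione, "Regret minimization in games with incomplete information," *NeurIPS*, 2007.

[2] B. von Stengel and F. Forges, "Extensive-form correlated equilibrium: Definition and computational complexity," *Math. Oper. Res.*, 2008.

[3] W. Huang and B. von Stengel, "Computing an extensive-form correlated equilibrium in polynomial time," *WINE*, 2008.

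[4] I. Anagnostides, G. Farina, and T. Sandholm, "Near-optimal Φ-regret learning in extensive-form games," *ICML*, 2023.

[5] Z. Fan, C. Kroer, and G. Farina, "On the optimality of dilated entropy and lower bounds for online learning in extensive-form games," *NeurIPS*, 2024.

[6] Y. Bai, C. Jin, S. Mei, and T. Yu, "Near-optimal learning of extensive-form games with imperfect information," *ICML*, 2022.

[7] Z. Song, S. Mei, and Y. Bai, "Sample-efficient learning of correlated equilibria in extensive-form games," *NeurIPS*, 2022.

[8] Y. Carmon, Y. Jin, A. Sidford, and K. Tian, "Variance reduction for matrix games," *NeurIPS*, 2019.

[9] G. Farina, A. Celli, A. Marchesi, and N. Gatti, "Simple uncoupled no-regret learning dynamics for extensive-form correlated equilibrium," *J. ACM*, 2022.

[10] G. Farina, I. Anagnostides, H. Luo, C.-W. Lee, C. Kroer, and T. Sandholm, "Near-optimal no-regret learning dynamics for general convex games," *NeurIPS*, 2022.

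[11] A. Soleymani, G. Piliouras, and G. Farina, "Cautious optimism: A meta-algorithm for near-constant regret in general games," arXiv:2506.05005, 2025.

[12] M. Schmid, N. Burch, M. Lanctot, M. Moravčík, R. Kadlec, and M. Bowling, "Variance reduction in Monte Carlo counterfactual regret minimization (VR-MCCFR) for extensive form games using baselines," *AAAI*, 2019.

[13] G. Gordon, A. Greenwald, and C. Marks, "No-regret learning in convex games," *ICML*, 2008.

[14] A. Defazio, F. Bach, and S. Lacoste-Julien, "SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives," *NeurIPS*, 2014.

[15] A. Alacaoglu and Y. Malitsky, "Stochastic variance reduction for variational inequality methods," *COLT*, 2022.

[16] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, 2002.

[17] C.-W. Lee, H. Luo, C.-Y. Wei, and M. Zhang, "Bias no more: High-probability data-dependent regret bounds for adversarial bandits and MDPs," *NeurIPS*, 2020.

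[18] N. Karmarkar, "A new polynomial-time algorithm for linear programming," *Combinatorica*, 1984.

[19] V. Anantharam and P. Tsoucas, "A proof of the Markov chain tree theorem," *Statist. Probab. Lett.*, 1989.

## Appendix A: Proof of Propositions 1–3

Suppose player $i$ acts on the path to leaf $z$, and let $(J,a)$ be her last sequence on it. An *outcome* $\omega$ consists of $z$ and a decision point $(s,J)$. It determines her *route* $(D_1,a_1),\dots,(D_k,a_k)$, where $D_k=(s,J)$ and $a_k=a$. Under deviation $\rho$, its probability is

$$
c(z)\,x_{-i}(z)\,x(s)\prod_{l=1}^k\rho(a_l|D_l). \tag{6}
$$

Leaves on whose paths she does not act have probabilities independent of $\rho$.

### A.1 Proof of Proposition 1

We construct $x$ by induction along each player's history. Let $J$ be her $k$-th information set. Let $o$ be the probability under $\rho$ of obeying at all her earlier sets when told the actions that lead to $J$. Put $P(a,a')=\rho\big(a'\,|\,((J,a),J)\big)$. Let $y(a')$ be the part of the right side of (3), for the sequence $(J,a')$, in which $s$ belongs to an earlier set. Then (3) reads

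$$
x(J,a')=o\sum_ax(J,a)P(a,a')+y(a'). \tag{7}
$$

If $k=1$, then $o=1$ and $y=0$. Take $x(J,\cdot)$ to be the stationary distribution of the positive matrix $P$.

If $k>1$, then $o<1$ and $y>0$, so (7) has a unique solution, which is positive. Let $s'$ be her last sequence before $J$. In (3) for $s'$, the summand with $s=s'$ equals $o\,x(s')$. The other summands add up to $\sum_{a'}y(a')$. Hence $\sum_{a'}y(a')=(1-o)x(s')$, and summing (7) gives $\sum_ax(J,a)=x(s')$. Thus $x$ defines a behavior profile.

By (3) and (6), deviating with $\rho$ leaves the probability of every leaf unchanged. This proves $U_i(\rho;\sigma)=u_i(\sigma)$. Computing $x(J,\cdot)$ requires $k$ linear systems of size at most $b$, and these involve only the stated entries of $\rho$.

For stability, let $\Lambda_k$ bound the change in $\log x$ over the first $k$ sets of the history. For $k=1$, Lemma 9 expresses $x(J,a)$ as a ratio of polynomials in the entries of $P$, with nonnegative coefficients and degree at most $b-1$. So $\Lambda_1\le2b\Delta$.

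For $k>1$, add a state $\star$, and consider the chain with rates

$$
a\to a':\ oP(a,a')\quad(a\ne a'),\qquad a\to\star:\ 1-o,\qquad\star\to a:\ y(a).
$$

By (7), the vector $x(J,\cdot)$, extended by the value $1$ at $\star$, is a stationary measure.

The rates $oP(a,a')$ are monomials of degree $k$ in $\rho$. Splitting according to the first disobedience shows that $1-o$ is a sum of monomials of degree less than $k$. The logarithms of these rates therefore change by at most $k\Delta$, while $\log y(a)$ changes by at most $\Lambda_{k-1}+k\Delta$.

A spanning tree directed to $a$ has one edge out of $\star$ and at most $b-1$ other edges. A tree directed to $\star$ has at most $b$ edges, none out of $\star$. Lemma 9 gives $\Lambda_k\le\Lambda_{k-1}+2bk\Delta$, and hence $\Lambda_k\le2bk^2\Delta$. ∎

### A.2 Proof of Proposition 2

For $D=D_l$ on the route of $\omega$, define

$$
p(\omega,D)=c(z)\,x_{-i}(z)\,x(s)\prod_{l'>l}\rho(a_{l'}|D_{l'}).
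$$

Write $\omega\ni(D,a)$ if $(D,a)$ is on the route of $\omega$. By (6),

$$
w_D=\sum_{\omega\ni(D,a)}p(\omega,D),\qquad Q_D(a)=\sum_{\omega\ni(D,a)}p(\omega,D)\,u_i(z). \tag{8}
$$

Fix any deviation $\rho^*$ of player $i$. In (6), replace $\rho$ by $\rho^*$ one factor at a time, starting from the first. Summing the differences and using Proposition 1 gives

$$
U_i(\rho^*;\sigma)-u_i(\sigma)=\sum_D\pi_{\rho^*}(D)\sum_a\rho^*(a|D)\big(Q_D(a)-V_D\big),
$$

where $D$ ranges over her decision points.

By hypothesis, $\mathbb E_\mu[Q_D(a)-V_D]\le2\gamma\,\mathbb E_\mu w_D+\zeta$. Moreover, $\sum_D\pi_{\rho^*}(D)w_D$ is her expected number of decisions under $\rho^*$, which is at most $H$. Her expected gain is therefore at most $2\gamma H+\zeta|\mathcal C|\le\epsilon$. ∎

### A.3 Proof of Proposition 3

For each outcome $\omega$ and each $(D,a)$ on its route, create the following terms:

- one term with target $(D,a)$, function $p(\omega,D)$, and coefficient $2\gamma-u_i(z)$;
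- for every action $a'$ at $D$, one term with target $(D,a')$, function $\rho(a|D)\,p(\omega,D)$, and coefficient $u_i(z)$.

By (8), the terms with target $(D,a)$ add up to (4), and their functions add up to $2w_D\in(0,2]$. Equation (2) gives $\sum_a(V_D-Q_D(a))/f_{D,a}=0$. Both sides of Assumption 3 thus equal $2\gamma w_D\sum_a1/f_{D,a}$.

Suppose player $i$ acts $k_i$ times on the path to $z$, so that $\sum_ik_i\le H$. The leaf has at most $\sum_ibk_i\le bH$ outcomes, and each creates at most $(b+1)H$ terms. Hence $|\mathcal E|\le2b^2H^2N$, and the terms can be listed leaf by leaf.

As the scope of a term, take all coordinates at the information sets on the path to its leaf. There are at most $H\cdot bH\cdot b$ of them. By Proposition 1, they determine $p_e$ in time $(bH)^{\mathcal O(1)}$.

Finally, if $\log f$ changes by at most $\Delta$ on the scope, then $\log\rho$ changes by at most $2\Delta$ there. So $\log p_e$ changes by at most $2\Delta\big(\sum_i2bk_i^2+H\big)\le6bH^2\Delta$. ∎

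## Appendix B: Proof of Proposition 4

Condition on the past, and let $f$ be the vector recorded in step 4. It is determined before $e$ is drawn. Write $q_e=r_e/\sum_{e'}r_{e'}$, and define

$$
S_e=\frac{|p_e(f)-\bar p_e|}{p_e(f)+\bar p_e},\qquad s_e=\beta_{j(e)}\frac{p_e(f)+\bar p_e}{f_{j(e)}}. \tag{9}
$$

With $X_j=X\,\mathbf 1\{j(e)=j\}$, the definitions in steps 3 and 5 give

$$
\mathbb EX_j=h\big(v_j(f)-\bar v_j\big). \tag{10}
$$

**Drift.** By concavity, $\log f_j-\log(f_j-h\bar v_j)\ge h\bar v_j/f_j$. Step 4 thus increases $\Phi$ by at least

$$
h\sum_j\frac{\beta_j\bar v_j}{f_j}. \tag{11}
$$

**Exchange.** Fix $e$, and put $\xi=X/f_{j(e)}$. For $k\in T_e$, let

$$
\psi_k=\mathbf 1\{k=j(e)\}(\xi-\theta\xi^2),\qquad\Delta_k=|\log(g^e_k/f_k)|.
$$

Lemma 8 gives $|\psi_k|\le\frac32|\xi|\le\frac14$. The new value of $f_k$ is the convex combination

$$
\frac1{\beta_k}\cdot\frac{f_k+g^e_k}{2}+\Big(1-\frac1{\beta_k}\Big)\cdot f_k\Big(1+\frac{\beta_k\psi_k}{\beta_k-1}\Big).
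$$

Apply concavity of the logarithm, the bound $\beta_k\ge2$, and $\log(1+t)\ge t-t^2$ for $t\ge-\frac12$. These show that $\beta_k\log f_k+\log g^e_k$ increases by at least

$$
2\log\cosh\frac{\Delta_k}{2}+(\beta_k-1)\log\Big(1+\frac{\beta_k\psi_k}{\beta_k-1}\Big)\ \ge\ 2\log\cosh\frac{\Delta_k}{2}+\beta_k\psi_k-2\beta_k\psi_k^2. \tag{12}
$$

Let $\Delta=\max_k\Delta_k$. By Assumption 2 and concavity of $\tanh$ on $[0,\infty)$,

$$
S_e\le\tanh(\ell\Delta/2)\le\ell\tanh(\Delta/2).
$$

Since $2\log\cosh t=-\log(1-\tanh^2t)\ge\tanh^2t$, the first terms of (12) sum to at least $S_e^2/\ell^2$.

The other terms vanish unless $k=j(e)$. For this $k$, Lemma 8 and $\theta\ge5$ give

$$
\beta_k\psi_k-2\beta_k\psi_k^2\ \ge\ \beta_k\xi-2\theta\beta_k\xi^2\ \ge\ \beta_k\xi-\frac{32\,\theta\eta^2S_e^2}{K}\ =\ \beta_k\xi-\frac{S_e^2}{2\ell^2}.
$$

Step 6 therefore increases $\Phi$ by at least $\beta_{j(e)}X/f_{j(e)}+S_e^2/(2\ell^2)$.

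**Expected gain.** Add (11) and take expectations using (10). Since $\beta$ is constant on blocks, Assumption 3 applies. The expected increase is at least

$$
h\sum_j\frac{\beta_jv_j(f)}{f_j}+\sum_e\frac{q_eS_e^2}{2\ell^2}\ \ge\ \sum_eq_e\Big[\frac{\eta\gamma}{r_e}\cdot\frac{\beta_{j(e)}p_e(f)}{f_{j(e)}}+\frac{S_e^2}{2\ell^2}\Big].
$$

By (9) and Lemma 8,

$$
\frac{\beta_{j(e)}p_e(f)}{f_{j(e)}}\ge\frac{s_e(1-S_e)}2\ge\frac{r_e(1-S_e)}8.
$$

Each bracket is thus at least $\eta\gamma/16$ if $S_e\le\frac12$, and at least $1/(8\ell^2)$ otherwise.

**Reset.** Let $A$ and $G$ be the arithmetic and geometric means of $f_j$ and $g_j$ just before a reset. Then $\log(A/G)=\log\cosh\big(\frac12\log(f_j/g_j)\big)\ge\kappa$. Both values become $\sqrt{AG}$, so $\Phi$ increases by $\beta_j\log(A/G)\ge\kappa\beta_j$. The mass $F_j$ decreases by

$$
2A-2\sqrt{AG}=2\sqrt{AG}\,\big(\sqrt{A/G}-1\big)\ge\sqrt{AG}\,\log(A/G)\ge\kappa\sqrt{AG}.\qquad∎
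$$

## Appendix C: Proof of Proposition 5

Termination is shown in Appendix D, using only Proposition 4 and Lemma 8. Fix $j$. For each iteration, define

$$
Y=X_j-\mathbb EX_j-\frac{\theta X_j^2}{f_j},
$$

where $f$ is the recorded vector and the expectation is conditional on the past.

Initially $F_j\le3$. The transfers between $f_j$ and its private copies preserve $F_j$. By (10), steps 4–6 therefore add exactly $hv_j(f)+Y$ to $F_j$.

Let $G_j\in[1,M]$ be the largest value of $g_j$ at the start of any iteration. If $G_j>1$, this value was produced by a reset. By Proposition 4, resets remove mass at least $\kappa(G_j-1)$ in total. At termination,

$$
F_j\le3+\sum_th_tv_j(f^t)+\sum_tY_t-\kappa(G_j-1). \tag{13}
$$

Fix $\lambda\in\{1,2,4,\dots,2^{\lceil\log_2M\rceil}\}$ and set $\nu=\theta/(2\lambda)$. In an iteration that starts with $g_j\le\lambda$, Lemma 8 gives $f_j\le2\lambda$. Hence $\nu\le\theta/f_j$ and $|\nu X_j|\le\frac12$. It follows that

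$$
\mathbb E\exp\Big(\nu X_j-\frac{\nu\theta X_j^2}{f_j}\Big)\le\mathbb E\exp\big(\nu X_j-\nu^2X_j^2\big)\le1+\nu\,\mathbb EX_j\le e^{\nu\mathbb EX_j}.
$$

Let $Z^\lambda$ be the running sum of $Y$ over the iterations that start with $g_j\le\lambda$. Then $e^{\nu Z^\lambda}$ is a nonnegative supermartingale starting at $1$. By Lemma 10, except with probability $e^{-L}$, we have at all times

$$
Z^\lambda\le L/\nu=\kappa\lambda/2.
$$

A union bound over $j$ and $\lambda$ has total failure probability at most $\delta$. On the remaining event, take the smallest $\lambda\ge G_j$. Then $Z^\lambda$ includes every iteration and $\lambda\le2G_j$, so $\sum_tY_t\le\kappa G_j$. Substituting in (13) and using $\kappa\le1$ proves the claim. ∎

## Appendix D: Proof of Theorem 6 and Corollary 7

**Number of iterations and resets.** The coefficients in $\Phi$ sum to

$$
W=\sum_j(2\beta_j+\deg_j)\le2K|\mathcal C|+3m|\mathcal E|=(128\,\theta\ell^2+3m)|\mathcal E|.
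$$

Initially $\Phi=0$, and Lemma 8 gives $\Phi\le W\log(3M)$ throughout. Let $T$ be the number of iterations. Apply Proposition 4 to the first $\min\{T,t\}$ iterations, and let $t\to\infty$. This yields

$$
\chi\,\mathbb ET+\kappa\,\mathbb E\sum_{\text{resets}}\beta_j\le W\log(3M). \tag{14}
$$

In particular, $T$ is finite almost surely.

**Accuracy.** Work on the event of Proposition 5, and put $\tau=\sum_th_t$. At termination some $g_j$ exceeds $M$, and so does $F_j$. Since $v_j\le2$, this gives $2\tau\ge M-4=8/\zeta$. All masses are positive, so for every $j$,

$$
\mathbb E_\mu v_j=\frac1\tau\sum_th_tv_j(f^t)\ge-\frac4\tau\ge-\zeta.
$$

**Implementation.** Keep the running sum $\tau$ of the values $h$ as a clock, and store $f_j$ in the form $\iota_j+\tau\bar v_j$. Step 4 then only advances the clock. When $f_j$ or $\bar v_j$ is modified, recompute the intercept $\iota_j$. Keep the weights $r_e$ in a binary tree of partial sums.

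Keep the coordinates in a priority queue. The key of $j$ is the clock value at which the drift would make $|\log(f_j/g_j)|$ reach $1/(4\ell)$. Step 7 need only inspect the coordinates in $T_e$ and those whose keys have expired. The stopping condition is checked at resets, since $g$ changes only there.

Let $\Gamma=C+m\log(2|\mathcal E|)$. The costs are as follows.

- Initialization takes time $\mathcal O(\Gamma|\mathcal E|)$.
- Apart from resets, an iteration changes at most $m$ coordinates, one $\bar p_e$, one $\bar v_j$ and one $r_e$. It takes time $\mathcal O(\Gamma)$.
- A reset of $j$ changes only $f_j$, $g_j$, and the weights of $\deg_j\le\beta_j$ terms. It takes time $\mathcal O(\Gamma\beta_j)$ and causes no other reset.

By (14), the expected total time is

$$
\mathcal O\Big(\Gamma\,W\log(3M)\Big(\ell^2+\frac1{\eta\gamma}\Big)\Big).
$$

Since $\theta=\mathcal O(\ell^2L)$ and $|\mathcal E|/\eta=\sqrt{|\mathcal E||\mathcal C|}$, this proves Theorem 6. ∎

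**Corollary 7, part i).** Combine Theorem 6 with Propositions 2 and 3. As output, store the clock values and, for each $j$, the list of changes to $(\iota_j,\bar v_j)$. The mediator draws $t$ with probability proportional to $h_t$ by binary search. Any $f^t_j$ is recovered by another binary search. Proposition 1 then gives the distribution of the recommendation at any information set.

**Corollary 7, part ii).** Replace each choice from $A_I$ by a balanced binary tree of consecutive choices of the same player. Use the same tree at all nodes of $I$, and put corresponding new nodes in one information set. The new game has perfect recall and two actions per decision. It has at most $2N$ nodes, at most $2d$ sequences, and depth at most $H\lceil\log_2b\rceil$.

Every behavior strategy of the new game induces one of the original game with the same distribution of play, and every original behavior strategy arises this way. An $\epsilon$-EFCE of the new game is an $\epsilon$-CCE of it, and so induces an $\epsilon$-CCE of the original game. Apply part i), noting that $b\le N$. ∎

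## Appendix E: Useful lemmas

**Lemma 8.** *Under Assumptions 1 and 2, all entries of $f$, $g$ and $g^e$ stay in $(0,3M]$. At every recorded vector $f$, with the notation (9),*

$$
\frac12\le\frac{f_j}{g_j}\le2,\qquad\frac14\le\frac{s_e}{r_e}\le4,\qquad\frac{|X|}{f_{j(e)}}\le\frac{4\eta S_e}{\beta_{j(e)}}\le\frac1{2\theta}.
$$

*Proof.* We argue by induction on the iterations. Put $\varrho=1/(4\ell)$. Step 7 ensures that each iteration starts with $|\log(f_j/g_j)|<\varrho$. The drift satisfies

$$
\frac{h|\bar v_j|}{g_j}\le\frac h{\beta_j}\sum_{e:j(e)=j}r_e\le\frac\eta K\le\frac\varrho2\le e^{-\varrho}-e^{-2\varrho}.
$$

The recorded vector therefore has $|\log(f_j/g_j)|\le1/(2\ell)$. By Assumption 2, both $f_j/g_j$ and $p_e(f)/p_e(g)$ lie in $[\frac12,2]$. This gives the first two bounds.

The third follows from $|X|/f_{j(e)}\le\eta S_es_e/(\beta_{j(e)}r_e)$ and $K\ge8\theta\eta$.

Step 6 retains at least a fraction $1-\frac1{2\beta_k}-\frac14$ of $f_k$, so positivity is preserved. Every iteration starts with $g_j\le M$, so recorded values are at most $2M$. Private copies are averages of $1$ and recorded values, so they are at most $2M$ as well. Step 6 then leaves $f_k\le3M$, and a reset produces a value between $f_j$ and $g_j$. ∎

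The last two lemmas are classical.

**Lemma 9 (Markov chain tree theorem; see [19]).** *For an irreducible finite Markov chain, the stationary mass of a state is proportional to the sum, over spanning trees directed toward that state, of the products of the transition rates on their edges.*

**Lemma 10 (Ville's inequality).** *If $(R_t)$ is a nonnegative supermartingale with $R_0=1$, then $\Pr(\sup_tR_t\ge r)\le1/r$ for every $r>0$.*
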